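# Exact Minimax Accuracy of Graph Multiview Canonical Correlation Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**—Graph-regularized multiview canonical correlation analysis (GMCCA) extracts common sources from several datasets on the premise that the sources are smooth over a known graph. This paper determines what that premise is worth when the view dimensions are proportional to the sample size. The sources are deterministic, and are constrained only by their Dirichlet energies on one or several graphs. The loadings and the Gaussian noise covariances are unknown. The minimax correlation between estimated and true sources is found exactly, in the limit, from one scalar equation that couples Pinsker's risk on the graph with the views. A sharp recovery threshold follows. A single algorithm approaches the minimax value without knowing the smoothness or the signal strengths, and it consistently estimates its own accuracy. The Laplacian regularizer itself can fail completely. On tori of dimension five or more, the minimax correlation can be arbitrarily close to one while that of GMCCA vanishes for every fixed choice of weights.

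**Index Terms**—Canonical correlation analysis, multiview learning, signal processing over graphs, minimax estimation, Pinsker's theorem, free probability.

## I. Introduction

Citation databases, sensor networks, and social platforms record several kinds of features for the same entities, together with a network that links them. Canonical correlation analysis (CCA) [18] and its multiview versions [19] search such data for common sources. Chen, Wang, and Giannakis [8] brought in the network by adding a Laplacian regularizer to maximum-variance multiview CCA. Their method, GMCCA, performs well in experiments. Its generalization bound, however, treats the sources as independent samples, and does not quantify the benefit of the graph.

Without a graph, much is known in high dimensions. For two views, the eigenvalue transition of sample CCA is given in [2], its estimation angles in [6], and spectral methods that reach the information-theoretic threshold in [11]. Thresholds for multiview spiked Wigner models appear in [28], and minimax rates for shared subspaces in [26]. Exact Bayes risks have been obtained for spiked matrices with known priors and known covariances [29].

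Smoothness is well understood when the signal is observed directly. Pinsker [22] found the exact minimax risk over an ellipsoid, and Efromovich and Pinsker [12] attained it adaptively. Minimax rates over graphs are studied in [16], [20]. In the multiview problem the signal is seen only through unknown loadings, in noise of unknown covariance, so these results do not apply.

The present paper proves a Pinsker theorem for multiview CCA. It gives the exact minimax accuracy for any fixed numbers of views, sources, and graphs (Theorem 1), and a closed-form threshold (Corollary 1). An adaptive algorithm approaches this accuracy (Theorem 2), no estimator exceeds it (Theorem 3), and the regularizer of [8] can miss it entirely (Theorem 4). No prior is assumed on the sources, no random model is assumed for the graphs, and the Laplacians need not commute.

Several tools are borrowed. Trace-free filters and the form of the scalar equation come from orthogonal and vector approximate message passing [21], [23]. Non-backtracking operators are used as in [4]. The way products of filters act on a fixed vector is an instance of conditional freeness [5], [7]. Other debts are noted where they arise.

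*Notation*: $\operatorname{tr}=N^{-1}\operatorname{Tr}$ is the normalized trace, $\|\cdot\|$ the spectral norm, and $\sigma_{\min}$ the least singular value. Scalar functions, such as $x_+=\max(x,0)$, act on symmetric matrices through their eigenvalues. $J$ is the $(M+1)\times(M+1)$ block matrix with zero diagonal blocks and identity blocks elsewhere. The index $m$ runs over views $1,\dots,M$, while $j$ runs over $0,\dots,M$, with $0$ standing for the graphs. For random quantities, $o(1)$ is meant in probability as $N\to\infty$, and "w.h.p." means with probability tending to one.

## II. Preliminaries

Consider views $X_m\in\mathbb R^{D_m\times N}$, and let $P_m=X_m^\top(X_mX_m^\top)^{-1}X_m$. Given a graph Laplacian $L$, GMCCA estimates the $d$ sources by the leading eigenvectors of
$$\sum_m w_mP_m-\gamma L,\tag{1}$$
where [8] takes $w_m=1$.

Suppose the data follow the common-source model
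$$X_m=\sqrt N A_mS+\Sigma_m^{1/2}Z_m,$$
where $S\in\mathbb R^{d\times N}$, $\Sigma_m\succ0$, and the $Z_m$ have independent standard Gaussian entries. Let $L_1,\dots,L_H$ be graph Laplacians or, more generally, positive semidefinite matrices with a common null vector. The class $\mathcal P_N$ consists of all $(S,\{A_m,\Sigma_m\})$ with
$$SS^\top=I,\qquad SL_iS^\top\preceq\varepsilon_iI,\qquad A_m^\top\Sigma_m^{-1}A_m\succeq\theta_mI .$$
The accuracy of an estimate $\hat S$ with orthonormal rows is its smallest canonical correlation with the truth, $\operatorname{acc}(\hat S)=\sigma_{\min}(\hat SS^\top)$. The minimax accuracy is
$$\mathcal A_N=\sup_{\hat S}\ \inf_{\mathcal P_N}\ \mathbb E\operatorname{acc}(\hat S).$$

The following are assumed throughout, for some fixed $\delta>0$.

- **(A1)** $M\ge2$, $d$, $H$, $\varepsilon_i>0$, and $\theta_m>0$ are fixed, and $D_m/N\to c_m\in(0,1)$.
- **(A2)** $\|L_i\|\le1/\delta$ for all $i$, and $\operatorname{tr}L_i\ge\varepsilon_i+\delta$ for some $i$.
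- **(A3)** Some $K^\circ$ with $\delta I\preceq K^\circ\preceq I/\delta$ has $\operatorname{tr}K^\circ=1$ and $\operatorname{tr}K^\circ L_i\le\varepsilon_i-\delta$ for all $i$.

Assumption (A2) bounds the degrees and says that white noise is not smooth. For one graph, (A3) says that a positive fraction of the eigenvalues lie below $\varepsilon_1$ by a fixed margin.

Write $V=S^\top$ and $p_m=(c_m+\theta_m)/(1+\theta_m)$.

**Lemma 1.** *Uniformly over $\mathcal P_N$, $V^\top P_mV\succeq(p_m-o(1))I$. If $A_m^\top\Sigma_m^{-1}A_m\to\theta_mI$, then $V^\top P_mV\to p_mI$. The $P_m$ are independent, and their laws are invariant under orthogonal maps fixing $V$.*

*Proof.* Whitening does not change $P_m$, so take $\Sigma_m=I$ and drop the index. Invariance is inherited from $Z$. The matrix $Y=XV$ is independent of the Wishart matrix $W=Z(I-VV^\top)Z^\top$, and $V^\top PV=G(I+G)^{-1}$ with $G=Y^\top W^{-1}Y$. Given $Y$, the matrix $G$ has the law of $(Y^\top Y)^{1/2}W_d^{-1}(Y^\top Y)^{1/2}$, where $W_d$ is a $d\times d$ Wishart matrix with $N-D$ degrees of freedom. Finally, $W_d/N\to(1-c)I$, and $Y^\top Y/N$ lies between $(1\pm o(1))(A^\top A+cI)$. ∎

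## III. Minimax Accuracy of Graph-regularized MCCA

For $K\succeq0$, let $\pi_K(t)=\operatorname{tr}K(I+tK)^{-1}$. This is the error of the Wiener filter for a signal of covariance $K$ in white noise of variance $1/t$. The graphs enter through Pinsker's risk
$$\pi_0(t)=\max_{K\in\mathcal K}\pi_K(t),\qquad \mathcal K=\{K\succeq0:\ \operatorname{tr}K=1,\ \operatorname{tr}KL_i\le\varepsilon_i\ \forall i\}.$$
To view $m$, attach the matrix
$$C_m=\frac{p_m}{c_m}P_m+\frac1{1+\theta_m}(I-P_m),$$
and let $\pi_m=\lim_N\pi_{C_m}$. Direct calculation gives
$$\frac1{\pi_m(t)}=1+t+\frac{a_mt}{1+b_mt},\qquad a_m=\frac{(1-c_m)\theta_m^2}{c_m(1+\theta_m)^2},\quad b_m=\frac{c_m+\theta_m}{c_m(1+\theta_m)^2}.\tag{2}$$
Let $t_j(\tau)$ solve $\pi_j(t)=1/(1+\tau)$, and define
$$\tau_N=\sup\Big\{\tau\ge0:\ \sum_{j=0}^Mt_j(\tau)\le M\tau\Big\},\qquad \mathcal A_N^*=\sqrt{\frac{\tau_N}{1+\tau_N}}.$$

**Theorem 1.** *Under (A1)–(A3), $\mathcal A_N-\mathcal A_N^*\to0$.*

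The two inequalities are Theorems 2 and 3. They use the following properties of the scalar equation.

The function $1/\pi_K$ is concave, being a weighted harmonic mean of affine functions of $t$. Suppose that $\operatorname{tr}K\le1$ and $\pi_K(t)=1/(1+\tau)$. Comparing the derivative at $t$ with the chord from $0$ gives
$$(1+\tau)^2\operatorname{tr}\big[K(I+tK)^{-1}\big]^2\le\tau/t.\tag{3}$$

Next, $\sup_{k\ge0}\{k/(1+tk)-xk\}=(1-\sqrt x)_+^2/t$ for $x\ge0$. Lagrange duality, which applies by (A3), therefore gives
$$\pi_0(t)=\min_\gamma\Big\{\gamma_0+\sum_i\gamma_i\varepsilon_i+\frac{\operatorname{tr}T_\gamma^2}t\Big\},\qquad T_\gamma=\Big(I-\Big(\gamma_0I+\sum_i\gamma_iL_i\Big)_+^{1/2}\Big)_+.\tag{4}$$
The minimum is over $\gamma_1,\dots,\gamma_H\ge0$ and $\gamma_0\in\mathbb R$ with $\gamma_0I+\sum_i\gamma_iL_i\succeq0$. Testing this constraint against $K^\circ$, and using $\pi_0\le1$, shows that a minimizer has $\sum_{i\ge1}\gamma_i\le1/\delta$ and bounded $\gamma_0$.

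Put $h_N(\tau)=\sum_jt_j(\tau)/\tau$ and $\kappa_N=\max_{K\in\mathcal K}1/\operatorname{tr}K^2$.

**Lemma 2.** *The following hold uniformly in $N$.*

*(i) $\tau_N$ is bounded. For each $\xi>0$ there is $\zeta>0$ with $h_N(\tau_N+\xi)\ge M+\zeta$, and with $h_N(\tau_N-\xi)\le M-\zeta$ whenever $\tau_N>\xi$.*

*(ii) For $\tau$ in a compact subset of $(0,\infty)$, both $t_j(\tau)$ and $\tau-t_j(\tau)$ are bounded away from zero.*

*(iii) $\kappa_N\le t_0(\tau)/\tau\le\kappa_N+O(\tau)$.*

*Proof.* Each $1/\pi_j$ is concave, so $t_j(\tau)/\tau$ is nondecreasing. For a view, (2) shows that this ratio is independent of $N$ and increases strictly to one. Also $\pi_0(t)\ge\pi_{K^\circ}(t)\ge1/(1+t/\delta)$, so $t_0(\tau)\ge\delta\tau$. This proves (i), and all of (ii) except the bound on $\tau-t_0$.

For $K\in\mathcal K$,
$$\frac1{1+t}-\pi_K(t)=\frac{t}{(1+t)^2}\operatorname{tr}\big[(K-I)^2(I+tK)^{-1}\big]\ge\frac{t\,(\operatorname{tr}|K-I|)^2}{(1+t)^3}.$$
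By (A2), $\operatorname{tr}|K-I|\ge\delta^2$, which completes (ii).

The lower bound in (iii) follows from $1/\pi_K(t)\le1+t\operatorname{tr}K^2$. For the upper bound, let $K$ attain $\pi_0(t_0)$, and set $K'=(1+\tau)K(I+t_0K)^{-1}$. Then $\operatorname{tr}K'=1$, $\operatorname{tr}K'L_i\le(1+\tau)\varepsilon_i$, and $\operatorname{tr}K'^2\le\tau/t_0$ by (3). Mixing in $K^\circ$ with weight $O(\tau)$ gives an element of $\mathcal K$. Hence $1/\kappa_N\le\tau/t_0+O(\tau)$. ∎

**Corollary 1.** *Let*
$$\Delta_N=\sum_{m=1}^M\frac{a_m}{1+a_m}-\kappa_N .$$
*If $\liminf\Delta_N>0$, then $\liminf\mathcal A_N>0$. If $\limsup\Delta_N\le0$, then $\mathcal A_N\to0$. For one graph,*
$$\kappa_N=\min_{\omega>\varepsilon}\frac{\operatorname{tr}(\omega I-L)_+^2}{(\omega-\varepsilon)^2}.$$

*Proof.* By (2) and Lemma 2, $h_N(\tau)=M-\Delta_N+O(\tau)$. Also, $h_N(\tau)-(M-\Delta_N)$ is at least a positive function of $\tau$ alone. Theorem 1 gives the first two claims.

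For the last, Cauchy–Schwarz gives
$$\omega-\varepsilon\le\operatorname{tr}K(\omega I-L)_+\le\big[\operatorname{tr}K^2\,\operatorname{tr}(\omega I-L)_+^2\big]^{1/2}.$$
Equality holds for $K\propto(\omega I-L)_+$ with $\operatorname{tr}KL=\varepsilon$. Such an $\omega$ exists by continuity and (A2). ∎

**Remark 1.** The graph lowers the evidence required of the views from $1$ to $\kappa_N$. Formally setting $\kappa_N=1$ and $M=2$ gives $a_1a_2>1$, the threshold of [2].

**Remark 2.** By (4), the value $\mathcal A_N^*$ for several graphs equals the best single-graph value over convex combinations of the pairs $(L_i,\varepsilon_i)$. Combining layers linearly, as suggested in [8], thus loses nothing, provided the combination is filtered as in (4).

## IV. Alternating Products of View and Graph Filters

Let $\Phi_0$ be a deterministic symmetric matrix, and let $\Phi_m$ be a deterministic affine function of $P_m$. Suppose their norms are bounded, $\operatorname{tr}\Phi_j\to0$, and $\operatorname{tr}\Phi_j^2\to v_j$. With $\Pi=I-VV^\top$, define
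$$F_j=V^\top\Phi_jV,\qquad R_j=\Pi\Phi_jV,\qquad W_j=\Pi\Phi_j\Pi,\qquad B_\perp=\operatorname{diag}(W_j)J .$$
A *letter* of index $j$ is $W_j$ or $W_j^2-v_j\Pi$. An *end* of index $j$ is $R_j$ or $W_jR_j$. A product is *alternating* if neighboring factors have different indices.

**Lemma 3.** *(a) Every fixed alternating product $(\text{end})^\top(\text{letters})(\text{end})$ tends to zero, including when there are no letters. Every nonempty alternating product of letters has normalized trace tending to zero.*

*(b) If $\sum_jv_j/(\varrho^2+v_j)<1$, then w.h.p. $\|B_\perp^k\|\le C\varrho^k$ for all $k\ge0$. The constant $C$ depends only on $M$, $\varrho$, the norm bound, and, locally uniformly, on $v$.*

*Proof.* The external input is as follows. For independent normalized Gaussian orthogonal ensemble (GOE) matrices, the normalized trace [27] and the operator norm [25] of every noncommutative polynomial converge to those of the same polynomial in free semicircular variables. By approximation, this extends to continuous functions of the individual matrices. The reduction to GOE matrices follows the coupling idea of [9].

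Conjugate all matrices by one further Haar orthogonal map of the range of $\Pi$. By Lemma 1, we may then regard the $M+1$ pairs $(W_j,R_j)$ as independent Haar conjugates of fixed pairs. It suffices to argue along subsequences.

Fix $\vartheta>0$, and round the eigenvalues of $W_j$ to multiples of $\vartheta$. Choose an ordered eigenbasis such that, within each eigenspace, the columns of $R_j$ involve only the first $d$ basis vectors. This basis is Haar distributed, so it can be taken as the ordered eigenbasis of a GOE matrix $G_j$, independently over $j$.

Along a subsequence, the finitely many relative positions at which eigenspaces begin converge. Take a continuous $\chi_j:\mathbb R\to[0,1]$ that equals one near the corresponding semicircle quantiles and has semicircle mean square at most $\vartheta^2$. Write $\chi_j$ also for $\chi_j(G_j)$. Smoothing the jumps of the rounded spectrum gives, w.h.p.,
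$$W_j=\varphi_j(G_j)+\chi_j\Upsilon_j\chi_j+O(\vartheta),\qquad R_j=\chi_jR_j.\tag{5}$$
Here $\Upsilon_j$ is bounded, and $\varphi_j$ is continuous with mean zero and variance $v_j+O(\vartheta)$. The other letter and the other end have representations of the same form, up to $O(\vartheta)$.

The limiting variables act on the free product space, which is spanned by a vacuum vector and alternating tensors. Let $\mathsf p_j$ project onto tensors that begin with index $j$. A real function $x$ of the $j$th variable, with mean $\bar x$, decomposes as
$$x=\bar x(1-\mathsf p_j)+\ell+\ell^*+\mathsf p_jx\mathsf p_j.$$
The creation operator $\ell=\mathsf p_jx(1-\mathsf p_j)$ has squared norm equal to the variance of $x$. In particular, $\chi_j=\mathsf p_j\chi_j\mathsf p_j+O(\vartheta)$.

Let $w$ be a product of centered factors such that $\chi_iw\chi_j$ alternates. On the range of $\mathsf p_j$ it acts only by creation, so $\mathsf p_iw\mathsf p_j=0$. Consequently
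$$\|\chi_iw\chi_j\|=O(\vartheta).\tag{6}$$
Expand a product with two ends using (5). Apart from $O(\vartheta)$, every term contains a factor (6). In a trace, the terms containing some $\chi_j$ are $O(\vartheta)$, and the remaining term vanishes by freeness. Letting $\vartheta\to0$ proves (a).

For (b), let $\mathsf V$ have entries $\mathsf V_{ji}=v_j1_{i\ne j}$. The hypothesis says that its Perron root is below $\varrho_1^2$ for some $\varrho_1<\varrho$. In the limit write $\varphi_j=\ell_j+\ell_j^*+\mathsf d_j$, with $\mathsf d_j=\mathsf p_j\varphi_j\mathsf p_j$. For $i\ne j$,
$$(\ell_i^*+\mathsf d_i)(\ell_j+\mathsf d_j)=0.$$
Hence the $k$th power of $\bar B=\operatorname{diag}(\varphi_j)J$ has $2k+1$ terms. Each consists of creations, then at most one $\mathsf d$, then annihilations. This is the argument behind Haagerup's inequality [17], [24].

Distinct creation words of equal length have orthogonal ranges. The squared norm of a block of $(\operatorname{diag}(\ell_j)J)^k$ is thus at most the corresponding entry of $(\mathsf V+O(\vartheta))^k$, and likewise for annihilations. So $\|\bar B^k\|\le C(k+1)\varrho_1^k$ for small $\vartheta$.

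In the expansion of $B_\perp^k$ by (5), terms with two or more factors $\Upsilon_j$ are $O(\vartheta)$ by (6). For each fixed $k$, it follows that w.h.p. $\|B_\perp^k\|\le C'(k+1)^3\varrho_1^k$. Choose one $k$ for which this is below $\varrho^k$, and use submultiplicativity. ∎

Call a bounded random matrix a *$j$-noise* if it can be approximated w.h.p., to any fixed precision, by a bounded number of alternating words $W_{l_1}\cdots W_{l_k}R_{l_{k+1}}$, with $k\ge0$ and $l_1=j$, multiplied on the right by bounded matrices. These right factors may depend on the data. Lemma 3(a) yields two rules.

- **(N1)** If $\Xi$ is an $i$-noise and $\Xi'$ a $j$-noise with $i\ne j$, then $\Xi^\top\Xi'=o(1)$.
- **(N2)** Let $\Xi$ be a sum of noises with indices other than $j$, and let $\alpha$ be bounded. Then $\Xi'=R_j\alpha+W_j\Xi$ is a $j$-noise, and
$$\Phi_j(V\alpha+\Xi)=VF_j\alpha+\Xi'+o(1),\qquad \Xi'^\top\Xi'=\alpha^\top R_j^\top R_j\alpha+v_j\Xi^\top\Xi+o(1).$$

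## V. Adaptive GMCCA

Algorithm 1 treats the graphs as one more view. It produces $M+1$ estimates with mutually orthogonal errors. The three-indicator identity of factor analysis [1] then reveals how each estimate correlates with the unseen sources. When $M=2$, the graph supplies the third indicator. The integer $Q$ sets the computational effort.

---

**Algorithm 1: Adaptive GMCCA.**

1. **Input** $\{X_m\}$, $\{L_i\}$, $d$, and $Q$. Center and scale $P_m$ to obtain $\Phi_m$ with $\operatorname{tr}\Phi_m=0$ and $\operatorname{tr}\Phi_m^2=1$.
2. **Enumerate** candidates $(\gamma_0,\dots,\gamma_H,e_0,\dots,e_M)$ whose entries are multiples of $1/Q$ in $[-Q,Q]$, with $\gamma_1,\dots,\gamma_H\ge0$ and $e_j>0$. Put $\bar e_j=\sum_{i\ne j}e_i$ and $\sigma_j=\sqrt{e_j/\bar e_j}$. Run steps 3–6 for each candidate.
3. **Build** $\Phi_0=(T_\gamma-(\operatorname{tr}T_\gamma)I)/\nu$, where $\nu^2=\operatorname{tr}T_\gamma^2-(\operatorname{tr}T_\gamma)^2$. Discard the candidate if $\nu<1/Q$.
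4. **Decompose** $B=\operatorname{diag}(\sigma_j\Phi_j)J$. Discard the candidate unless exactly $d$ eigenvalues have real part above $1+1/Q$. Let $E$ be an orthonormal basis of their invariant subspace, with $N\times d$ blocks $E_j$. Put $\Gamma_{ij}=E_i^\top E_j$.
5. **Calibrate** by setting $\Omega=\Gamma_{01}\Gamma_{21}^{-1}\Gamma_{20}$ and
$$Y_0=E_0(\Omega\Omega^\top)^{-1/4},\quad Y_m=E_m(Y_0^\top E_m)^{-1},\quad \hat F_0=Y_1^\top\Phi_0Y_1,\quad \hat F_m=Y_0^\top\Phi_mY_0 .$$
Discard the candidate if some $\Gamma_{ij}$ with $i\neq j$, or some $\hat F_j$, has a singular value below $1/Q$.
6. **Repeat** $Q$ times, simultaneously in $j$,
$$Y_j\leftarrow\Phi_j\Big(\sum_{i\ne j}e_iY_i/\bar e_j\Big)\hat F_j^{-1}.$$
Then put $Y=\sum_je_jY_j/\sum_je_j$.
7. **Output** an orthonormal basis $\hat S_Q^\top$ for the range of the retained $Y$ of smallest norm. If none is retained, output any estimate.

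---

**Theorem 2.** *Algorithm 1, which uses neither $\{\varepsilon_i\}$ nor $\{\theta_m\}$, satisfies*
$$\lim_{Q\to\infty}\ \limsup_{N\to\infty}\Big(\mathcal A_N^*-\inf_{\mathcal P_N}\mathbb E\operatorname{acc}(\hat S_Q)\Big)_+=0 .$$
*Whenever a candidate is retained, $\operatorname{acc}(\hat S_Q)=1/\|Y\|+o(1)$.*

*Proof.* Fix any sequence of instances in $\mathcal P_N$. For fixed $Q$ there are finitely many candidates, so each can be treated separately.

*Step 1: a retained candidate reports its accuracy.* Write $BE=E\Lambda$ and $E_j=V\beta_j+\Xi_j$ with $V^\top\Xi_j=0$. Stack these blocks into $\beta$ and $\Xi$, and let $B_\perp=\operatorname{diag}(\sigma_jW_j)J$. Since $\sum_j\sigma_j^2/(1+\sigma_j^2)=1$, Lemma 3(b) applies with every $\varrho>1$.

The $d\times d$ matrix $\Lambda$ is bounded, so triangularization gives $\|\Lambda^{-k}\|=O(k^d(1+1/Q)^{-k})$. Projecting $BE=E\Lambda$ with $\Pi$ and iterating yields
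$$\Xi=\sum_{k\ge0}B_\perp^k\operatorname{diag}(\sigma_jR_j)J\beta\Lambda^{-k-1}.\tag{7}$$
Thus $\Xi_j$ is a $j$-noise. By (N1), $\Gamma_{ij}=\beta_i^\top\beta_j+o(1)$ for $i\ne j$. The test in step 5 makes the $\beta_j$ boundedly invertible, so $\Omega=\beta_0^\top\beta_0+o(1)$.

Replace $V$ by $VO$, where $O$ is the orthogonal polar factor of $\beta_0$. This changes neither the accuracy nor rules (N1) and (N2). Those rules now give
$$Y_j=V+(j\text{-noise})+o(1),\qquad\hat F_j=F_j+o(1).\tag{8}$$
By (N2), step 6 preserves (8). Hence $V^\top Y=I+o(1)$, and the accuracy of the range of $Y$ is $1/\|Y\|+o(1)$.

Now fix $\xi>0$, restrict to those $N$ with $\tau_N\ge2\xi$, and put $\tau=\tau_N-\xi$. It suffices to find, for all large $Q$, a candidate that is retained w.h.p. and has $\|Y\|^2\le1+1/\tau+o(1)$. In the remaining steps, constants do not depend on $Q$ or $N$.

*Step 2: a good candidate exists.* We show that for some constant $\zeta>0$, some candidate has $\sum_je_j\ge\tau$, has $\nu$ bounded below, and satisfies w.h.p.
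$$F_j\succ0,\qquad R_j^\top R_j+I/\bar e_j\preceq\frac{F_j^2}{(1+\zeta)^2e_j}\quad\text{for all }j.\tag{9}$$

Let $t_j=t_j(\tau)$ and $e_j^*=\tau-t_j$. By Lemma 2 these are bounded below, and $\sum_je_j^*\ge(1+\zeta')\tau$ for a constant $\zeta'>0$. Choose grid points
$$e_j\in\Big[\frac{e_j^*}{1+\zeta'},\ \frac{e_j^*}{1+\zeta'/2}\Big].$$
Then $\sum_je_j\ge\tau$ and $\bar e_j\ge t_j$.

Round a minimizer of (4) at $t_0$ upward to the grid, and let $T_0$ be the resulting filter. Rounding upward does not increase $\operatorname{tr}T_\gamma^2$, and $(I-T_0)^2\preceq\gamma_0I+\sum_i\gamma_iL_i$. For the views take $T_m=t_mC_m(I+t_mC_m)^{-1}$. Then $(I-T_m)^2$ is a decreasing affine function of $P_m$. By the definition of $\mathcal P_N$ and Lemma 1, w.h.p.
$$V^\top(I-T_j)^2V+\frac{\operatorname{tr}T_j^2}{t_j}I\preceq\frac I{1+t_j+e_j'},\qquad e_j'=e_j^*-O(1/Q).\tag{10}$$

Drop the index and write $T=\mu I+\nu\Phi$, with $0\le\mu\le1$. Put $\Psi=R^\top R+I/t$. For a unit vector $x$, (10) reads
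$$\|(1-\mu)x-\nu Fx\|^2+\mu^2/t+\nu^2x^\top\Psi x\le1/(1+t+e').$$
Since $(1-\mu)^2+\mu^2/t\ge1/(1+t)$, we get $\nu>0$ and $F\succ0$. Next, $1\le\|(1-\mu)x-\nu Fx\|+\mu+\nu\|Fx\|$, so Cauchy–Schwarz gives
$$1\le\Big(1+t+\frac{\|Fx\|^2}{x^\top\Psi x}\Big)\frac1{1+t+e'} .$$
Thus $\Psi\preceq F^2/e'$, which implies (9) for large $Q$.

For $j=0$, the bound (10) also holds with $\operatorname{tr}K^\circ(I-T_0)^2$ as its first term. That trace is at least $(1-\mu)^2-2\nu/\sqrt\delta$. Hence $\nu$ is bounded below.

*Step 3: the good candidate is retained.* By (9), $F_j\succeq(1+\zeta)\sigma_jI$. Let $\mathsf D=\operatorname{diag}(\sigma_jF_j)$. The eigenvalues of $\mathsf DJ$ are the critical values of $x^\top Jx/x^\top\mathsf D^{-1}x$. By inertia, $d$ are positive and the rest are negative. On the $d$-dimensional space of vectors $x=(e_0a,\dots,e_Ma)$, the quotient is at least $1+\zeta$. So the positive eigenvalues are at least $1+\zeta$.

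Take the Schur complement of $\lambda I-B_\perp$ in $\lambda I-B$, and expand its inverse in powers of $B_\perp$. Every correction term is an alternating product with two ends. By Lemma 3, uniformly on $|\lambda|\ge1+1/Q$,
$$\det(\lambda I-B)=\det(\lambda I-B_\perp)\det\big(\lambda I-\mathsf DJ+o(1)\big),$$
where $B_\perp$ acts on the range of $\Pi$ in each block. The first factor has no zeros in this region. By Rouché's theorem, the test in step 4 is passed, and the eigenvalues of $\Lambda$ have real part at least $1+\zeta/2$. The series (7) therefore converges at a rate independent of $Q$. Also, (N2) gives
$$\beta\Lambda=\mathsf DJ\beta+o(1).\tag{11}$$

Truncate (7) so that its tail has norm at most $1/2$, and substitute $\beta\Lambda^{-k}=(\mathsf DJ)^{-k}\beta+o(1)$. For unit $a$, this gives
$$1=\|Ea\|\le O(\|\beta a\|)+1/2+o(1).$$
So $\sigma_{\min}(\beta)$ is bounded below. By (11) and the separation of spectra, the columns of $\beta$ lie within $o(1)$ of the positive invariant subspace of $\mathsf DJ$. For $x$ in that subspace and any $j$,
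$$x^\top\mathsf D^{-1}x\le x^\top Jx\le\|(Jx)_j\|^2+2\|(Jx)_j\|\|x_j\|.$$
Hence $\sigma_{\min}((J\beta)_j)$ is bounded below, and by (11) so is $\sigma_{\min}(\beta_j)$. The tests in step 5 are then passed for large $Q$, and the initial $Y_j$ are bounded independently of $Q$.

*Step 4: the noise contracts.* Suppose that the noise in each $Y_j$ has squared norm at most $\alpha/e_j+o(1)$, with $\alpha\ge1$. By (N1), the noise in $\sum_{i\ne j}e_iY_i/\bar e_j$ has squared norm at most $\alpha/\bar e_j+o(1)$. By (N2) and (9), the updated noise has Gram matrix at most
$$F_j^{-1}\big(R_j^\top R_j+\alpha I/\bar e_j\big)F_j^{-1}+o(1)\preceq\frac{\alpha I}{(1+\zeta)^2e_j}+o(1).$$
Thus $\alpha$ may be replaced by $\max\{1,\alpha/(1+\zeta)^2\}$. For large $Q$ it reaches one within $Q$ rounds. Then (N1) gives $\|Y\|^2\le1+1/\sum_je_j+o(1)$, as required. ∎

**Remark 3.** Step 4 of Algorithm 1 is a form of GMCCA. Let $Bx=\lambda x$, and put $s=\sum_jx_j$. Whenever the inverses exist, $s=\sum_j\sigma_j\Phi_j(\lambda I+\sigma_j\Phi_j)^{-1}s$. So $s$ is an eigenvector of (1), with $\gamma L$ replaced by a nonlinear function of $\sum_i\gamma_iL_i$. The algorithm performs polynomially many in $Q$ matrix products and eigendecompositions of size $O(N)$.

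## VI. Upper Bound on the Accuracy of All Estimators

**Theorem 3.** $\limsup_N(\mathcal A_N-\mathcal A_N^*)\le0$.

*Proof.* We construct a prior that lies in $\mathcal P_N$ w.h.p., and bound the mean accuracy of any estimator under it. We pass to subsequences so that all bounded scalars converge.

*Step 1: the prior on the sources.* Fix $\xi>0$. Let $t_0=t_0(\tau_N+\xi)$, and let $K$ attain $\pi_0(t_0)$. For small $\vartheta>0$ set
$$C_0=(1-\vartheta)\min(K,1/\vartheta)+\vartheta K^\circ,\qquad g=\pi_{C_0}(t_0)=:\frac1{1+\tau}.$$
At most $\vartheta N$ eigenvalues are truncated, so $\tau=\tau_N+\xi+O(\vartheta)$. Moreover, $\operatorname{tr}C_0\le1$ and $\operatorname{tr}C_0L_i\le\varepsilon_i-\vartheta\delta$.

Increase every $\theta_m$ by $\vartheta$. From here on, $\theta_m$, $p_m$, $C_m$, and $t_m=t_m(\tau)$ refer to the increased values. For small $\vartheta$, Lemma 2(i) shows that
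$$\eta:=\sum_jt_j-M\tau$$
is bounded below by a positive constant.

Let $\bar s$ be a common null vector of the $L_i$ with $\|\bar s\|^2=N(1-\operatorname{tr}C_0)$. Draw independently $s=s_1\sim\mathcal N(\bar s,C_0)$ and $s_2,\dots,s_d\sim\mathcal N(0,K^\circ)$. Their Gram matrix, divided by $N$, tends to $I$. Their symmetric orthonormalization $S$ meets the smoothness constraints w.h.p.

*Step 2: the prior on a view.* Drop the index $m$. Put $k=p/c$, and for $0\le x<1/k$ define
$$w(x)=1-kx,\qquad\lambda(x)=\frac{k-1}{w(x)^2},\qquad\Theta(x)=\int_0^x\lambda=\frac{(k-1)x}{w(x)}.$$
Then $\Theta(c)=\theta$.

The last $d-1$ rows of $X$ are $\sqrt\theta\,s_i^\top$, for $i\ge2$, plus standard noise. The other $D'=D-d+1$ rows form $TX^\circ$. Here row $l$ of $X^\circ$ is $\alpha_ls^\top$ plus standard noise, with independent $\alpha_l\sim\mathcal N(0,\lambda_l/N)$ and $\lambda_l=\lambda(l/N)$. The matrix $T$ is independent of all else, and is lower triangular with positive diagonal. Since $\sum_l\alpha_l^2\to\theta$, the original signal-strength constraint holds w.h.p., whatever $T$ is.

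The law of $T$ is chosen by the Hunt–Stein method for the triangular group, as in [14]. This group is solvable, hence amenable. It therefore carries a sequence of probability laws whose total variation distance from any fixed right translate tends to zero [15].

Write $X^\circ=T^\circ U$ by Gram–Schmidt, where $U$ has orthonormal rows $u_1^\top,\dots,u_{D'}^\top$. For fixed $N$, dominated convergence lets us replace $TT^\circ$ by an independent matrix, at arbitrarily small cost in total variation. Hence we may assume that the view informs the estimator about $s$ only through $U$.

*Step 3: the score of a view.* Let $\Pi_l=I-\sum_{i\le l}u_iu_i^\top$ and $w_l=s^\top\Pi_ls/N$. Given $s$ and the earlier rows, $u_l$ is the direction of a centered Gaussian vector on the range of $\Pi_{l-1}$, with covariance $I+\lambda_l\Pi_{l-1}ss^\top\Pi_{l-1}/N$.

In dimension $n$, the direction of a $\mathcal N(0,\Omega)$ vector has density $\det\Omega^{-1/2}(u^\top\Omega^{-1}u)^{-n/2}$ relative to the uniform law. The likelihood of $U$ is therefore
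$$\prod_{l\le D'}(1+\lambda_lw_{l-1})^{(N-l)/2}(1+\lambda_lw_l)^{-(N-l+1)/2}.$$
Its logarithmic gradient in $s$ is $\mathsf Ms$, where
$$\mathsf M=\sum_l(r_l\Pi_{l-1}-r_l'\Pi_l),\qquad r_l=\frac{(N-l)\lambda_l}{N(1+\lambda_lw_{l-1})},\quad r_l'=\frac{(N-l+1)\lambda_l}{N(1+\lambda_lw_l)} .$$

Apply Lemma 1 to the first $xN$ rows. It gives $w_{\lfloor xN\rfloor}\to(1-x)/(1+\Theta(x))=w(x)$, uniformly in $x$ by monotonicity. Since $1+\lambda w=k(1-x)/w$, it follows that $r_{\lfloor xN\rfloor}\to(k-1)/(kw(x))$. Furthermore,
$$r_l'-r_l=\frac{\lambda_l}{N(1+\lambda_lw_l)}+\frac{(1-l/N)\lambda_l^2(w_{l-1}-w_l)}{(1+\lambda_lw_l)(1+\lambda_lw_{l-1})}.$$
The partial sums of these differences converge uniformly to
$$\int_0^x\Big[\frac{\lambda}{1+\lambda w}+\frac{k(1-x')\lambda^2}{(1+\lambda w)^2}\Big]dx'=\int_0^x\lambda=\Theta(x).$$

The eigenvalue of $\mathsf M$ on $u_l$ is $r_l-\sum_{i<l}(r_i'-r_i)$. It tends, uniformly in $l$, to
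$$\frac{k-1}{kw(x)}-\Theta(x)=1-\frac1k.$$
On the orthogonal complement of the rows, the eigenvalue tends to $-\theta$. Hence
$$\mathsf M=I-C_m^{-1}+o(1),\tag{12}$$
where $C_m$ is now built from the row space of $X^\circ$. Because $\|\mathsf M\|=O(1+\|s\|^2/N)$, the resulting error in $\mathsf Ms$ has expected norm $o(\sqrt N)$.

*Step 4: the posterior mean.* Following a standard device (see, e.g., [10]), also reveal $y=\sqrt\eta\,s+z$, where $z$ is an independent standard Gaussian vector. Let $\hat s$ be the mean of $s$ given $y$ and the $M$ matrices $U$.

The posterior density is smooth with Gaussian tails, so its score has mean zero. By (12) and the definition of $\eta$,
$$\Big[\sum_j(C_j^{-1}+t_jI)-\frac MgI\Big]\hat s=b,\qquad b=C_0^{-1}\bar s+\eta s+\sqrt\eta\,z+o(\sqrt N).$$
Put $\Phi_j=(C_j^{-1}+t_jI)^{-1}/g-I$, $x=\hat s/g$, and $x_j=\Phi_j(I+\Phi_j)^{-1}x$. The equation becomes
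$$x=b+\sum_jx_j,\qquad x_j=\Phi_j\Big(b+\sum_{i\ne j}x_i\Big).\tag{13}$$

We have $\operatorname{tr}\Phi_j\to0$, and (3) gives $1+v_j\le\tau/t_j$. Therefore $\sum_jv_j/(1+v_j)\le1-\eta/\tau$. Conditionally on $s$, Lemma 3(b) applies with $V=s/\|s\|$ and some $\varrho<1$. Projecting (13) with $\Pi$ gives the convergent series
$$(\Pi x_j)_j=\sum_{n\ge0}B_\perp^n\big(W_jb+R_jV^\top(x-x_j)\big)_j .$$

Take the inner product of a block with $z/N$. The scalars $V^\top(x-x_j)$ are $O(\sqrt N)$ in probability. Terms of the form $z^\top(\text{word})z/N$ vanish by Lemma 3(a). All other terms vanish too, since $z$ is independent of $s$ and of the views. Also $z^\top V=O(1)$ in probability. Thus $z^\top x_j/N\to0$, and (13) gives
$$z^\top\hat s/N\to g\sqrt\eta .$$
Bounded second moments give convergence of the mean as well.

On the other hand, $\mathbb E\,y^\top\hat s=\mathbb E\,y^\top s=\sqrt\eta N$ and $\mathbb E\,s^\top\hat s=\mathbb E\|\hat s\|^2$. Hence $\mathbb E\,z^\top\hat s=\sqrt\eta\,(N-\mathbb E\|\hat s\|^2)$, and
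$$\mathbb E\|\hat s\|^2/N\to1-g=\frac\tau{1+\tau}.\tag{14}$$

*Step 5: arbitrary estimators.* Given $\hat S$, choose a unit vector $q$ in its row space orthogonal to $s_2,\dots,s_d$. Its projection on the true source space has length at least $\operatorname{acc}(\hat S)$. So
$$\mathbb E\operatorname{acc}(\hat S)\le\mathbb E|q^\top s|/\sqrt N+o(1).$$
Let $\varsigma=\operatorname{sign}(q^\top y)$. Then $|q^\top s|\le\varsigma q^\top s+2|q^\top z|/\sqrt\eta$, and $q$ is independent of $z$. Everything that $q$ uses besides the matrices $U$ is independent of $s$, $y$, and those matrices. Hence
$$\mathbb E|q^\top s|\le\mathbb E[\varsigma q^\top\hat s]+O(1)\le(\mathbb E\|\hat s\|^2)^{1/2}+O(1).$$
Apply (14), and let $\vartheta\to0$ and then $\xi\to0$. ∎

**Remark 4.** Invariance under all changes of basis would suggest that only the row spaces matter. The Hunt–Stein theorem does not justify this, because the general linear group is not amenable. The variance profile $\lambda(x)$ closes the gap, by making the score (12) depend asymptotically on the row space alone.

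## VII. Limits of the Laplacian Regularizer

The cutoff in the filter (4) cannot in general be replaced by a well-tuned linear penalty. A related dimension-four barrier arises in the analysis of Laplacian smoothing for regression [16].

**Theorem 4.** *Let $L$ be the Laplacian of the discrete torus $\mathbb Z_n^r$ with fixed $r\ge5$. Take $d=H=1$ and $\theta_m=\varepsilon^{9/8}$.*

*(i) $\lim_{\varepsilon\to0}\liminf_N\mathcal A_N=1$.*

*(ii) For every sufficiently small $\varepsilon$, there are instances in $\mathcal P_N$ on which the leading eigenvector of (1) has accuracy tending to zero, for all fixed $\gamma>0$ and $w_m>0$.*

*Proof.* The limiting spectral law $\mu$ of $L$ has support $[0,4r]$, and $\mu([0,x])=O(x^{r/2})$. Assumptions (A2) and (A3) hold for $0<\varepsilon<2r$.

(i) Comparing the Wiener filter with the ideal low-pass filter at frequency $\omega$ gives $\pi_0(t)\le\varepsilon/\omega+(\mu([0,\omega])+o(1))/t$. Fix $\tau$ and take $\omega=2\varepsilon(1+\tau)$. Then $t_0(\tau)=O(\varepsilon^{5/2})+o(1)$. By (2), $\tau-t_m(\tau)$ is of order $\varepsilon^{9/4}$. So $\tau_N\ge\tau$ for small $\varepsilon$ and large $N$, and Theorem 1 applies.

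(ii) Let the source $V$ be an eigenvector of $L$ whose eigenvalue tends to $\varepsilon$ from below, and let the signal strengths equal $\theta_m$. Write the matrix (1) as $G=\sum_jG_j$, with $G_0=-\gamma L$ and $G_m=w_mP_m$. Its limiting spectral law is the free convolution of those of the $G_j$ [27]. Let $z_+$ be the right edge of that law, and let $g(z)=\lim\operatorname{tr}(zI-G)^{-1}$ be its Cauchy transform.

Subordination [3], [13] provides analytic functions $\omega_j$ on the upper half-plane, with $\operatorname{Im}\omega_j\ge\operatorname{Im}z$, such that
$$\lim\operatorname{tr}(\omega_jI-G_j)^{-1}=g,\qquad\sum_j\omega_j=z+M/g.\tag{15}$$
By the second identity and reflection, each $\omega_j$ is real analytic on $(z_+,\infty)$, with $\omega_j'\ge1$. By the first, $\omega_j(z)$ avoids the limiting spectrum of $G_j$. It lies to the right of that spectrum, by continuity from $+\infty$.

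For $z>z_+$ put $\Phi_j=(\omega_jI-G_j)^{-1}/g-I$ and $f_j=\lim V^\top\Phi_jV$. Differentiating (15) gives $\sum_j1/(1+v_j)=M-g^2/g'>M$, that is,
$$\sum_m\frac{v_m}{1+v_m}<\frac1{1+v_0}.\tag{16}$$

For large $z$, the vector $x=(zI-G)^{-1}V/g$ satisfies (13) with $b=V$. By (16) and Lemma 3(b), $\Pi x_j$ is a $j$-noise. Rule (N2) gives $V^\top x_j=f_jV^\top(x-x_j)+o(1)$. Therefore
$$V^\top(zI-G)^{-1}V\to g\Big/\Big(\frac1{1+f_0}-\sum_m\frac{f_m}{1+f_m}\Big).\tag{17}$$

We bound the right side for all $z>z_+$, with constants that depend only on $r$ and $\{c_m\}$. Since $I+\Phi_m\succeq0$, we have $1+v_m\le1/c_m$. So (16) gives $v_m=O(1/(1+v_0))$. By Lemma 1,
$$f_m=\sqrt{a_mv_m}=O\big(\varepsilon^{9/8}/\sqrt{1+v_0}\big).$$
Let $\omega=\omega_0/\gamma>0$. The function $\lambda\mapsto1/(\omega+\lambda)$ has variance under $\mu$ at least $\operatorname{Var}(\mu)/(\omega+4r)^4$. Its value at $\varepsilon$ exceeds its mean by at most $4r/((\omega+\varepsilon)(\omega+4r))$. Hence $1+f_0=O(\sqrt{1+v_0}/\varepsilon)$, and
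$$(1+f_0)\sum_mf_m=O(\varepsilon^{1/8})\le1/2$$
for small $\varepsilon$.

The right side of (17) is thus analytic on $(z_+,\infty)$ and is at most
$$2g(1+f_0)=\frac2{\omega_0+\gamma\varepsilon}\le\frac2{\gamma\varepsilon}.$$
A Cauchy transform is singular at the right end of its support, and is unbounded near an atom. So the limiting spectral measure of $G$ at $V$ gives no mass to $[z_+,\infty)$. The largest eigenvalue of $G$ is at least $z_+-o(1)$. Its eigenvector is therefore asymptotically orthogonal to $V$. ∎

## VIII. Conclusions

The value of a source graph in high-dimensional multiview CCA was determined exactly. The graph acts as one additional view, whose strength is set by Pinsker's risk. The resulting accuracy is approached without labels and without knowledge of the smoothness or the signal strengths, whereas the linear Laplacian penalty can lose all of it.

The results are asymptotic, and they assume Gaussian noise and a fixed number of sources. Finite-sample rates, smoothness levels that shrink with $N$, and the dual and kernel formulations of [8] are left open.
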